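# Slowing One Clock: A Short Proof of the Consideration Odds Bound for Plackett–Luce Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Plackett–Luce model with consideration, a chooser notices a random subset of the available items and reports a top-$k$ ranking of that subset. The probabilities with which items are noticed cannot in general be recovered from the rankings. Nevertheless, Aoki-Sherwood, Bregou, Liben-Nowell, Tomlinson, and Zeng proved that they can be compared: if an item reaches the top $\ell$ positions only $c\le 1$ times as often as an item of lower utility, then its odds of being considered are at most $c$ times as large. We give a short, self-contained proof of this theorem. We lower the better item's utility until the two items tie, and the bound then follows from symmetry. One further observation strengthens the bound to an optimal one. The same viewpoint yields a three-line proof of those authors' absolute upper bound, without its error term or its assumption on consideration set size.

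## 1 INTRODUCTION

A ranking reflects both what a person likes and what happened to come to mind. (Is a novel missing from your top three because you disliked it, or because you forgot about it?) The Plackett–Luce model (Luce, 1959; Plackett, 1975) describes the first influence through item *utilities*. The independent-consideration rule (Manzini and Mariotti, 2014) describes the second through item *consideration probabilities*. Aoki-Sherwood et al. (2025) combined the two in a model of top-$k$ rankings called *Plackett–Luce with consideration* (PL+C).

They showed that consideration probabilities are not identifiable in this model, but can still be bounded. Their central theorem concerns an item $i$ that has higher utility than an item $j$, yet reaches the top $\ell$ positions only $c\le1$ times as often. It states that the consideration probabilities $p_i$ and $p_j$ satisfy

$$\frac{p_i}{1-p_i}\le c\cdot\frac{p_j}{1-p_j}. \tag{1}$$

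This is inequality (4) in their Section 4.2, and both of their bound-propagation algorithms rest on it. Its proof is a lengthy comparison of double sums over rankings and consideration sets.

**The present work.** We prove (1) in two steps. First, lowering $i$'s utility to that of $j$ hurts $i$ and cannot hurt $j$, so it makes the ratio $c$ smaller. Second, once the utilities are equal, the two items do equally well when both are considered, and equally well when each is considered without the other. All that distinguishes them is how often each is considered without the other, namely $p_i(1-p_j)$ against $p_j(1-p_i)$. The ratio of these two numbers is the odds ratio in (1).

The proof gives a strict inequality and allows consideration probabilities equal to $1$. It covers every case except $\ell=k=n$, where $n$ is the number of items; in that degenerate case (1) is false.

We then draw two further consequences from the method. The odds $p/(1-p)$ in (1) can be replaced by $p/(2-p)$, which gives a stronger bound that is best possible. Also, the absolute upper bound of Aoki-Sherwood et al., their other bound with a long proof, follows in stronger form by intersecting three independent events.

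## 2 RELATED WORK

The only earlier proof of (1) that we know of is in Appendix A of Aoki-Sherwood et al. (2025). It removes the rankings that have both items in the top $\ell$ and expands what remains over rankings and consideration sets. It then aligns the sums using one bijection on rankings and another on sets. Two separate comparisons of Plackett–Luce products finish the argument: one for sets containing both items, and one, stated as a lemma, for sets containing just one. We keep their distinction between these two kinds of sets. Tying the utilities first makes the sums, the bijections, and both product comparisons unnecessary.

Our tools are classical. The description of Plackett–Luce as a race between exponential clocks is equivalent to its description by Gumbel noise (Yellott, 1977); see Theorem 2.1 of Chatterjee et al. (2023). We include its short proof. Monotonicity and symmetry are also the standard reasons that, under exchangeable noise and full consideration, better items are chosen more often (Manski, 1975; Goeree et al., 2005). Our contribution is to apply this reasoning with unequal consideration probabilities, where it gives quantitative and even optimal bounds.

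Bounds on attention have also been obtained for single choices by varying the menu of items (Cattaneo et al., 2021). In our setting the menu is fixed.

## 3 PRELIMINARIES

We use the model of Aoki-Sherwood et al. (2025). Fix a universe $\mathcal U=\{1,\dots,n\}$ and integers $1\le\ell\le k\le n$. Each item $h$ has a utility $u_h\in\mathbb R$, a weight $w_h=\exp(u_h)$, and a consideration probability $p_h\in(0,1]$. Given a set $D$ of at least $k$ items, Plackett–Luce assigns to a ranking $r=\langle r_1,\dots,r_k\rangle$ of distinct members of $D$ the probability

$$\Pr\nolimits_{\rm PL}(r\mid D)=\prod_{m=1}^k\frac{w_{r_m}}{\sum_{h\in D\setminus\{r_1,\dots,r_{m-1}\}}w_h}. \tag{2}$$

Let $C$ be a random set containing each item $h$ independently with probability $p_h$, and let $z=\Pr(|C|\ge k)>0$. The PL+C model conditions on $|C|\ge k$ and then draws a ranking from (2) with $D=C$. Let $\mathcal R_{h\le\ell}$ be the set of rankings with $h$ in the top $\ell$ positions, and write

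$$P_h=\Pr\nolimits_{\rm PL+C}(\mathcal R_{h\le\ell})>0.$$

Without a subscript, $\Pr$ always denotes probability *before* conditioning on $|C|\ge k$.

To generate the ranking by a race, give each item the finishing time $T_h=E_h/w_h$. Here the $E_h$ are rate-one exponential variables, independent of each other and of $C$. For $g\in D$ and any numbers $s_h\ge0$,

$$\Pr\big(T_h-T_g>s_h\text{ for all }h\in D\setminus\{g\}\big)=\int_0^\infty w_ge^{-w_gt}\prod_{h\in D\setminus\{g\}}e^{-w_h(t+s_h)}\,dt=\frac{w_g}{\sum_{h\in D}w_h}\prod_{h\in D\setminus\{g\}}e^{-w_hs_h}.$$

So $g$ is the fastest member of $D$ with probability proportional to $w_g$. Given that it is, the remaining times are again independent exponentials with their original rates. Repeating this $k$ times shows that the first $k$ finishers in $D$ have distribution (2).

Say that $h$ *places in* $D$ if $|D|\ge k$ and $h$ is one of the $\ell$ fastest members of $D$. Then

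$$\Pr(h\text{ places in }C)=zP_h. \tag{3}$$

## 4 RELATIVE BOUNDS

### 4.1 Tying the utilities is enough

We begin with the main theorem, written without denominators so that it also makes sense when a consideration probability is $1$.

**Theorem 4.1** (Aoki-Sherwood et al., 2025; strict form). *In a PL+C model, let $u_i>u_j$ and $\ell<n$. If $c=P_i/P_j\le1$, then*

$$p_i(1-p_j)<c\,p_j(1-p_i).$$

*In particular, $p_i<1$ and (1) holds, with its right side read as $+\infty$ if $p_j=1$.*

*Proof.* Slow $i$ down to the rate of $j$: replace $T_i$ by $T_i'=E_i/w_j>T_i$, and change nothing else. Let $Q_i$ and $Q_j$ be the probabilities that $i$ and $j$ place in $C$ in the slowed race. In no outcome does the change help $i$ or hurt $j$. With positive probability, $C=\mathcal U$ and all other times lie between $T_i$ and $T_i'$, so that $i$ falls from first to last and no longer places. Hence, by (3),

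$$Q_i<zP_i=c\,zP_j\le c\,Q_j.$$

Let $S=C\setminus\{i,j\}$. In the slowed race, let $a$ be the probability that $i$ places in $S\cup\{i\}$, and let $b$ be the probability that $i$ places in $S\cup\{i,j\}$. The two items now have the same rate, so $j$ places in $S\cup\{j\}$ and in $S\cup\{i,j\}$ with these same probabilities $a$ and $b$. Whether $i$ and $j$ are considered is independent of $S$ and of the times. Thus $Q_i<c\,Q_j$ reads

$$p_i(1-p_j)\,a+p_ip_j\,b\;<\;c\,\big[\,p_j(1-p_i)\,a+p_ip_j\,b\,\big]. \tag{4}$$

Since $c\le1$, we may drop the terms containing $b$, which leaves $p_i(1-p_j)\,a<c\,p_j(1-p_i)\,a$. This forces $a>0$, and cancelling $a$ completes the proof. ∎

The condition $\ell<n$ is automatic when $k<n$. It is absent from the original statement, but it cannot be omitted. If $\ell=k=n$, then every item is always in the top $\ell$, so $c=1$ whatever the parameters are. Taking $p_i=2/3$ and $p_j=1/3$ then violates (1).

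### 4.2 Keeping the dropped terms is optimal

Inequality (4) contains more than we used. If $i$ places when $j$ is absent, then at least one of the two places when $j$ is added. This gives $b\ge a/2$, and using it instead of $b\ge0$ improves the theorem. The proofs for this subsection are in Appendix A.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1,*

$$\frac{p_i}{2-p_i}<c\cdot\frac{p_j}{2-p_j}. \tag{5}$$

Solving (5) for $p_i$ gives

$$p_i<\frac{c\,p_j}{1-(1-c)\,p_j/2}\le\frac{2c}{1+c},$$

whereas (1) gives only $p_i\le c\,p_j/(1-(1-c)p_j)$. For example, if $c=1/3$, then (5) shows that $p_i<1/2$ without any knowledge of $p_j$. By contrast, (1) allows $p_i$ to be arbitrarily close to $1$.

No further improvement is possible in terms of $p_i$, $p_j$, and $c$ alone. The extreme case occurs when two nearly tied items compete for a single open position.

**Theorem 4.3.** *Fix $\ell\le k<n$ and $0<p_i<p_j\le1$. There are PL+C models with these parameters and with $u_i>u_j$ in which $P_i/P_j$ is arbitrarily close to $\dfrac{p_i(2-p_j)}{p_j(2-p_i)}$.*

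## 5 UPPER BOUNDS

We next bound a single consideration probability when the utilities are known. Assuming that $\sum_hp_h\ge\alpha k$ for some $\alpha>1$, Aoki-Sherwood et al. (2025, Section 6) prove

$$p_i\le\frac{\sum_{h\in\mathcal U}w_h}{w_i}\left(\Pr\nolimits_{\rm PL+C}(\mathcal R_{i\le1})+\frac{k(\alpha e^{1-\alpha})^k}{1-(\alpha e^{1-\alpha})^k}\right). \tag{6}$$

They raise the other consideration probabilities to $1$ one at a time, and use three lemmas to control the resulting error. The race lets us make the comparison all at once, because an item that is fast relative to the whole universe is fast in every subset that contains it.

**Theorem 5.1.** *In every PL+C model, for every item $i$ and every $\ell\le k$,*

$$p_i\le\frac{\Pr_{\rm PL+C}(\mathcal R_{i\le\ell})}{\Pr_{\rm PL}(\mathcal R_{i\le\ell}\mid\mathcal U)}.$$

*Proof.* Item $i$ places in $C$ whenever the following three independent events all occur: $i\in C$; $|C\setminus\{i\}|\ge k-1$; and $i$ is one of the $\ell$ fastest items in $\mathcal U$. The second event is implied by $|C|\ge k$, so it has probability at least $z$. By (3), $zP_i\ge p_i\cdot z\cdot\Pr_{\rm PL}(\mathcal R_{i\le\ell}\mid\mathcal U)$. ∎

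For $\ell=1$ the denominator is $w_i/\sum_hw_h$. We therefore recover (6) without its additive error term and without any assumption on $\sum_hp_h$.

## 6 DISCUSSION

We obtained the relative bound and the absolute upper bound for PL+C by comparing outcomes of a single race. The conditioning on $|C|\ge k$ causes no difficulty, because it is built into the definition of placing and its probability $z$ cancels. We have not revisited the non-identifiability theorem or the absolute lower bound of Aoki-Sherwood et al., whose proofs are already short.

The exponential distribution was needed only to match formula (2). Suppose instead that items are ranked by scores $u_h+\varepsilon_h$, where the $\varepsilon_h$ are i.i.d. with an everywhere positive density, such as a Gaussian. Taking $E_h=\exp(-\varepsilon_h)$, the proofs of Theorems 4.1 and 4.2 apply unchanged. So does the proof of Theorem 5.1, with that model's full-consideration probability in the denominator.

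Like the original bounds, ours concern exact probabilities. With sampled rankings they should be applied to confidence limits. For instance, an item never ranked first in the sample would otherwise receive an upper bound of $0$.

Theorem 4.3 settles what a single ratio $P_i/P_j$ reveals when only the order of the two utilities is known. How much more can be learned by using all items and all values of $\ell$ jointly?

## References

Aoki-Sherwood, B., Bregou, C., Liben-Nowell, D., Tomlinson, K., and Zeng, T. (2025). When the universe is too big: Bounding consideration probabilities for Plackett–Luce rankings. In *International Conference on Artificial Intelligence and Statistics*, PMLR 258, pages 2368–2376. arXiv:2401.11016.

Cattaneo, M. D., Cheung, P. H. Y., Ma, X., and Masatlioglu, Y. (2021). Attention overload. arXiv:2110.10650, revised 2026.

Chatterjee, S., Diaconis, P., and Kim, G. B. (2023). Enumerative theory for the Tsetlin library. arXiv:2306.16521.

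Goeree, J. K., Holt, C. A., and Palfrey, T. R. (2005). Regular quantal response equilibrium. *Experimental Economics*, 8(4):347–367.

Luce, R. D. (1959). *Individual Choice Behavior: A Theoretical Analysis*. Wiley, New York.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics*, 3(3):205–228.

Manzini, P. and Mariotti, M. (2014). Stochastic choice and consideration sets. *Econometrica*, 82(3):1153–1176.

Plackett, R. L. (1975). The analysis of permutations. *Journal of the Royal Statistical Society Series C*, 24(2):193–202.

Yellott, J. I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15(2):109–144.

## A DEFERRED PROOFS

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, $\dfrac{p_i}{2-p_i}<c\cdot\dfrac{p_j}{2-p_j}$.*

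*Proof.* We use the slowed race and the notation $S,a,b$ from the proof of Theorem 4.1. Suppose that $i$ places in $S\cup\{i\}$. Then $|S|\ge k-1$, and fewer than $\ell$ members of $S$ finish before $i$. Consequently, the faster of $i$ and $j$ places in $S\cup\{i,j\}$. A union bound gives $a\le2b$.

Rearranging (4), and then using $c\le1$ and $b\ge a/2$, we get

$$
\begin{aligned}
0&>\big[p_i(1-p_j)-c\,p_j(1-p_i)\big]\,a+(1-c)\,p_ip_j\,b\\
&\ge\big[p_i(1-p_j)-c\,p_j(1-p_i)\big]\,a+(1-c)\,p_ip_j\,\frac a2\\
&=\big[p_i(2-p_j)-c\,p_j(2-p_i)\big]\,\frac a2 .
\end{aligned}
$$

Since $a>0$, the last bracket is negative. Dividing it by $(2-p_i)(2-p_j)$ gives the claim. ∎

**Theorem 4.3.** *Fix $\ell\le k<n$ and $0<p_i<p_j\le1$. There are PL+C models with these parameters and with $u_i>u_j$ in which $P_i/P_j$ is arbitrarily close to $\dfrac{p_i(2-p_j)}{p_j(2-p_i)}$.*

*Proof.* We fill the leading positions with items of very high utility, a device that Aoki-Sherwood et al. (2025) use to prove non-identifiability. For $M>0$, set $u_i=1/M$ and $u_j=0$. Give the other $n-2$ items consideration probability $1$. Assign utility $M$ to $\ell-1$ of them, which is possible because $\ell<n$, and utility $-M$ to the rest. Whenever $i$ or $j$ is considered, we have $|C|\ge n-1\ge k$.

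Let $M\to\infty$. With probability tending to $1$, the items of utility $M$ all finish before both $i$ and $j$, and the items of utility $-M$ all finish after both. On this event, $i$ places in $C$ exactly when $i\in C$ and either $j\notin C$ or $T_i<T_j$. The same holds with $i$ and $j$ exchanged. Since $\Pr(T_i<T_j)\to1/2$, equation (3) gives

$$zP_i\to p_i\left(1-\frac{p_j}{2}\right)\qquad\text{and}\qquad zP_j\to p_j\left(1-\frac{p_i}{2}\right).$$

Taking the ratio proves the claim. ∎
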